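# Exact Representation and Size Scaling Laws for Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a ReLU network must be to compute, exactly, every continuous piecewise linear function on $\mathbb R^d$ with $M$ distinct affine components. The best previous bound was $O(M^{d+1})$. We prove that for every fixed $d$ the answer is $M^{(d+1)/3+o(1)}$ when neurons are counted and $M^{(d+1)/2+o(1)}$ when weights are counted. We also find both exponents under every polynomial depth budget. The proof treats the function as a mixture of affine experts and separates the cost of the experts from the combinatorics of routing. Its main step shows that a router which is correct only on a finite set of routing patterns yields an exact representation on all of $\mathbb R^d$, because at most $d+1$ patterns need to be *active* at any input. The same reduction gives the exponential rates $2^{M/3}$ and $2^{M/2}$ in dimension $M$, and a nearly linear number of weights for functions with convex linear regions.

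## 1 Introduction

A continuous piecewise linear (CPWL) function is a simple instance of conditional computation. It holds $M$ affine maps, which we call *experts*, and returns the value of one of them at each input. ReLU networks compute exactly the CPWL functions, but the network size needed for $M$ experts has remained open. A series of constructions brought the upper bound down to $O(M^{d+1})$, and to our knowledge none came with a matching lower bound. A sharp answer has to account for three costs: (i) evaluating the experts; (ii) storing the rule that selects among them; and (iii) switching between experts without error, using only continuous operations.

Earlier constructions write the function as a combination of maxima and minima and pay for every term. Bit extraction stores a discrete rule much more cheaply, but it is correct only away from the boundaries where the rule changes. This is enough for approximation and memorization. For exact representation, the inputs near those boundaries are the whole difficulty.

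We take the viewpoint of experts and routing from the analysis of Mixture-of-Experts (MoE) Transformers by Zoubeirou a Mayaki (2026). That paper conditions on routing patterns and charges separately for active capacity and for the number of patterns. We show that exact representation admits such a separation. The resulting bounds are worst-case statements over all functions with $M$ experts, for networks with unrestricted real weights.

Our contributions are:

- **A sparse routing reduction.** An exact network for a CPWL function can be assembled from $d+1$ copies of any network that solves its finite routing problem, with overhead nearly linear in $M$.
- **Matching size bounds.** In every fixed dimension, $M^{(d+1)/3+o(1)}$ neurons are necessary and sufficient, and so are $M^{(d+1)/2+o(1)}$ weights. This holds with or without skip connections.
- **Scaling laws in depth, dimension and regions.** We determine the exponents at every polynomial depth, the exponential rates in high dimension, and the weight complexity of functions with convex linear regions up to logarithms.

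## 2 Related Work

**Exact representation: size and depth.** Every CPWL function is a ReLU network (Arora et al., 2018). He et al. (2020) gave exponential size bounds, and Hertrich et al. (2023) obtained $M^{O(d^2)}$. Chen et al. (2022) gave $O(M^{2d+1})$ neurons in fixed dimension, $O(M\cdot M!)$ in any dimension, and $O(Mq)$ for $q$ convex pieces. The bound $O(M^{d+1})$, at depth depending only on $d$, follows from Koutschan et al. (2023); see Brandenburg et al. (2024, Theorem 8.1).

Size linear in the number of pieces is known on the line, where Daubechies et al. (2022) also trade neurons for denser layers, and in the plane (Zanotti, 2025a). However, there can be $M^{d+1-o(1)}$ pieces (Zanotti, 2025b). Recent work shows that two hidden layers suffice when size is unrestricted (Brunck et al., 2026). Polynomial size is now known for efficiently computable functions with integer coefficients of polynomial length (see arXiv:2612.21167, §1.3). We assume nothing about the coefficients or the selection rule, and we seek the exact exponent.

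**Conditional computation and routing patterns.** Zoubeirou a Mayaki (2026) fixes a routing pattern, analyzes the active subnetwork, and takes a union bound over patterns. We take a similar union bound in proving Proposition 4.3 and use none of that paper's bounds. Its fixed-pattern classes use one pattern for all inputs. Here the pattern changes with the input, and Theorem 3.3 handles the transitions.

**Memorization and capacity.** Bit extraction and layerwise counting of activation patterns are due to Bartlett et al. (1998); see also Bartlett et al. (2019). Our lookup table combines the memorization method of Vardi et al. (2022) with two-level indexing of the kind used by Lu et al. (2021). We also use the median device of the latter paper when $d=1$. The lower bound rests on the long monotone paths of Balogh et al. (2004), lifted to higher dimension in the manner of Zanotti (2025b).

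**Sorting and separation of scales.** Recovering a function from the gaps between sorted values is the idea of the Lovász extension (Lovász, 1983). Grouping numbers at large ratios is familiar from layered least squares (Vavasis and Ye, 1996). Our new step is to bound the number of groups by $d+1$ and to pass each one to a router exactly, inside a ReLU network of nearly linear size.

## 3 Mixture Model and Representation Theory

Write $\sigma(z)=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. Throughout, $M\ge2$.

**Definition 3.1 (Continuous mixture).** The class $\mathcal F_{d,M}$ consists of the continuous $f:\mathbb R^d\to\mathbb R$ for which there are distinct affine maps $\ell_1,\dots,\ell_M$ with
$$f(x)\in\{\ell_1(x),\dots,\ell_M(x)\}\qquad\text{for all }x.$$
A point $x$ is *generic* if the values $\ell_a(x)$ are distinct. Its *routing pattern* $\rho(x)\in[M]^M$ is the vector of their ranks in increasing order. The set of patterns that occur is $\Pi$.

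These are exactly the CPWL functions with at most $M$ affine components. The points with a given pattern $\rho$ form a convex set on which no two experts agree. By continuity, $f$ selects one expert throughout this set. Let $r_f(\rho)$ be the rank of that expert.

**Definition 3.2 (Networks and routers).** A *network* is a finite sequence of neurons, each applying $\sigma$ to an affine function of the inputs and earlier neurons, followed by an affine output. We write $U$ for the number of neurons, $W$ for the number of nonzero weights and biases, and $L$ for the length of a longest chain of neurons. A network is *layered* if connections join consecutive layers only. A *router* for $f$ is a network $\mathcal R$ with
$$\mathcal R(\rho)=r_f(\rho)\qquad\text{for all }\rho\in\Pi.$$

A router is constrained at finitely many integer vectors and may behave arbitrarily elsewhere.

### 3.1 Sparse Routing Reduction

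**Theorem 3.3.** *Let $f\in\mathcal F_{d,M}$ have a router with $U_R$ neurons, $W_R$ weights and depth $L_R$. Put $k=\min\{d+1,M-1\}$. Then $f$ is computed on all of $\mathbb R^d$ by a network with*
$$U=O\big(k(U_R+M\log M)\big),\qquad W=O\big(dM+k(W_R+M\log M)\big),\qquad L=L_R+O(\log M).$$
*The implied constants are absolute.*

**Remark.** A direct use of the Lovász extension makes one routing decision for each of the $M-1$ gaps between experts. That loses a factor of $M$ and gives the wrong exponents.

*Proof sketch.* Conditioned on the order of the experts, the input is a nonnegative combination of $d+1$ generators of a fixed cone. The gaps therefore occupy at most $d+1$ scales. Each scale determines a routing pattern, which we compute exactly up to a nonnegative factor and pass to a homogeneous copy of the router. Appendix B gives the proof.

### 3.2 Size Upper Bound

In statements for fixed $d$, constants may depend on $d$, and $\widetilde O$ hides powers of $\log M$.

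**Theorem 3.4.** *Fix $d\ge1$. For every integer $s\ge1$, each $f\in\mathcal F_{d,M}$ is computed by a layered network of depth $O(s\log^2M)$ with*
$$W=\widetilde O\Big(\underbrace{M}_{\text{experts}}+\underbrace{M^{d+1}/s}_{\text{routing table}}+\underbrace{s}_{\text{decoding}}\Big),\qquad U=\widetilde O\Big(M+\sqrt{M^{d+1}/s}+s\Big).\tag{1}$$
*For $d=1$ there is also a layered network with the same depth bound and $U=\widetilde O(\sqrt M+M/\sqrt s+s)$.*

The main ingredient besides Theorem 3.3 is the following.

**Lemma 3.5 (Router size).** *Let $N=\min\{2^M,(M+1)^{d+1}\}$. For every integer $s\ge1$, each $f\in\mathcal F_{d,M}$ has a router of depth $O(s\log N\log M)$ with*
$$U_R=O\big((M+\sqrt{N/s}+s\log N)\log M\big),\qquad W_R=O\big((M+N/s+s\log N)\log M\big).$$
*The implied constants are absolute.*

*Proof sketch.* Binary search finds the selected rank through questions drawn from a set of size at most $N$. A union bound gives these questions distinct short keys, which we store in groups of $s$. Appendix C proves the lemma and the theorem.

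### 3.3 Size Lower Bound

**Theorem 3.6.** *Fix $d\ge1$, and let $W,L\ge1$. If every $f\in\mathcal F_{d,M}$ is computed by a network with at most $W$ weights and depth at most $L$, then*
$$WL\ \ge\ M^{\,d+1-O(1/\sqrt{\log M})}.$$

*Proof sketch.* One fixed set of experts admits $M^{d+1-o(1)}$ independent binary routing choices. Conditioning on activation patterns, and taking a union bound over architectures, shows that the networks realize only about $WL$ such choices. See Appendix D.

**What the bounds cover.** The upper bounds hold at every real input, including ties between experts. The lower bound allows skip connections, arbitrary real weights, and a different architecture for each function.

## 4 Size Scaling Laws

Let $W^\star(d,M;L)$ be the least $W$ such that every $f\in\mathcal F_{d,M}$ has a network of depth at most $L$ with at most $W$ weights. Define $U^\star(d,M;L)$ in the same way for neurons. We write $L=\infty$ when depth is unrestricted.

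### 4.1 Expert and Depth Scaling

**Theorem 4.1.** *Fix $d\ge1$ and $\lambda\in(0,\infty]$. As $M\to\infty$,*
$$W^\star(d,M;M^\lambda)=M^{\max\{d+1-\lambda,\ (d+1)/2\}+o(1)},$$
$$U^\star(d,M;M^\lambda)=M^{\max\{(d+1-\lambda)/2,\ (d+1)/3\}+o(1)}.$$
*The same formulas hold for layered networks. In particular,*
$$W^\star(d,M;\infty)=M^{(d+1)/2+o(1)},\qquad U^\star(d,M;\infty)=M^{(d+1)/3+o(1)}.$$

*Proof.* For the upper bounds, apply Theorem 3.4 with
$$s=\big\lfloor\min\{M^\lambda/\log^3M,\ M^{\alpha}\}\big\rfloor,$$
where $\alpha=(d+1)/2$ for weights and $\alpha=(d+1)/3$ for neurons. The expert term in (1) is within the claimed bound except for neurons when $d=1$. In that case use the last assertion of Theorem 3.4.

For the lower bounds, delete neurons that have no incoming weight or bias. Then $L\le U\le W\le(U+1)(U+d+1)$. Theorem 3.6 gives
$$W^\star\min\{M^\lambda,W^\star\}\ge M^{d+1-o(1)},\qquad (U^\star)^2\min\{M^\lambda,U^\star\}\ge M^{d+1-o(1)}.\qquad\square$$

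Theorem 3.6 also shows that the earlier exponent $d+1$ is optimal for weights at bounded depth. Additional depth lowers the weight exponent until $\lambda=(d+1)/2$, and lowers the neuron exponent until $\lambda=(d+1)/3$.

### 4.2 High-dimensional Regime

**Proposition 4.2.** *We have*
$$U^\star(M,M;\infty)=2^{M/3\pm O(\log M)},\qquad W^\star(M,M;\infty)=2^{M/2\pm O(\log M)}.$$
*The upper bound on neurons holds in every dimension.*

For comparison, expanding $f$ as a maximum of minima over subsets of experts gives $2^{M+O(\log M)}$.

### 4.3 Region Scaling

A *comparison partition* for $f$ is a family of disjoint open polyhedra $O_1,\dots,O_q$ that covers the generic points. Each $O_i$ is defined by inequalities of the form $\ell_a<\ell_b$, and $f$ equals one expert $\ell_{a(i)}$ on it. If the connected linear regions of $f$ are convex, they form such a partition, since their boundaries lie in the hyperplanes $\ell_a=\ell_b$.

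**Proposition 4.3.** *Fix $d$. If $f\in\mathcal F_{d,M}$ has a comparison partition with $q\ge M$ parts, then $f$ is computed by a network with $O(q\log^3q)$ weights. Some such functions require $(d+1)q$ weights.*

For $d\ge3$ the parts can have order $q^2$ facets in total, so the network cannot afford one weight per facet. Appendix E proves both propositions.

## 5 Discussion and Limitations

The experts have only $(d+1)M$ coefficients, while the routing rule can carry $M^{d+1-o(1)}$ bits. For $d\ge2$, routing therefore sets the worst-case exponents. A network with $W$ weights can store about $W^2$ bits, and one with $U$ neurons about $U^3$. Theorem 3.3 shows that exactness on all of $\mathbb R^d$ does not reduce these capacities by a polynomial factor.

**Open questions.** Our table weights have $O(s\log M)$ bits in fixed dimension, and the magnitudes of other weights depend on the conditioning of the experts. We make no claim about bounded precision, and the construction does not reach constant depth. The $M^{o(1)}$ factors remain undetermined. Proposition 4.3 uses skip connections and does not cover convex pieces cut out by arbitrary hyperplanes.

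## 6 Conclusion

We reduced exact representation of a CPWL function to $d+1$ evaluations of a finite routing rule. Counting routing decisions then gives upper and lower bounds with the same exponents: $(d+1)/3$ for neurons and $(d+1)/2$ for weights. Any smaller router for a special class of functions transfers, through Theorem 3.3, to an exact network for that class.

## A Additional Preliminaries

### A.1 Elementary operations

"Size" bounds both neurons and weights. We hold each named intermediate value $z$ in two neurons, $\sigma(z)$ and $\sigma(-z)$, so each later use costs $O(1)$ weights.

Maxima and minima of two values, and Boolean gates, have constant size. So do comparison of integers $u,v$ and gating of a value $|z|\le Z$ by a bit $e$:
$$\mathbf 1[u\ge v]=\sigma(u-v+1)-\sigma(u-v),\qquad ez=\sigma(z+Ze-Z)-\sigma(-z+Ze-Z).$$

The bits of an integer $0\le\omega<2^n$ can be read from the top at constant size per bit. For $p=n-1,\dots,0$, compute $e=\mathbf 1[\omega\ge2^p]$ and replace $\omega$ by $\omega-2^pe$.

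Repeated doubling computes all prefix sums, or all suffix maxima, of $n$ values in size $O(n\log n)$ and depth $O(\log n)$.

Given a network $\mathcal N$, add an input $\delta$ and multiply every bias by $\delta$. Since $\sigma$ is positively homogeneous, the resulting network $\widehat{\mathcal N}$ satisfies
$$\widehat{\mathcal N}(\delta z,\delta)=\delta\,\mathcal N(z)\qquad(\delta\ge0).\tag{2}$$

### A.2 Sorting and unsorting

Ajtai et al. (1983) construct comparator networks that sort $n$ numbers with $O(n\log n)$ comparators in depth $O(\log n)$. We also need to run them backwards.

**Lemma A.1 (Unsorting).** *There is a network of size $O(n\log n)$ and depth $O(\log n)$ with the following property. Let $z\in\mathbb R^n$, and let $\psi$ be any nondecreasing $1$-Lipschitz function on the set of its entries. Given $z$ and the values of $\psi$ at the sorted entries, the network returns $(\psi(z_1),\dots,\psi(z_n))$.*

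*Proof.* Sort $z$, then visit the comparators in reverse order. At a comparator with inputs $u,v$, the values of $\psi$ at both outputs are known, and
$$\psi(u)=\min\big\{\psi(\max\{u,v\}),\ \psi(\min\{u,v\})+\sigma(u-v)\big\}.$$
For $u\ge v$ this follows from the Lipschitz condition, and for $u<v$ from monotonicity. The formula for $\psi(v)$ is symmetric. $\square$

The network does not depend on $\psi$, so $\psi$ may vary with the input. If $z$ has distinct integer entries, supplying the values $1,\dots,n$ computes its rank vector.

### A.3 Cuts

For $B\subseteq[M]$, let
$$\Omega_B=\{(x,t):\ \ell_a(x)<t\text{ for }a\in B,\ \ \ell_a(x)>t\text{ for }a\notin B\}.$$
Call $B$ a *cut* if $\Omega_B\ne\emptyset$. Cuts correspond to the cells of an arrangement of $M$ hyperplanes in $\mathbb R^{d+1}$. Their number is at most $\sum_{i\le d+1}\binom Mi\le N$.

**Lemma A.2.** *Each cut $B$ has a bit $G(B)$ with the following property. Suppose that at $x$ every expert in $B$ is strictly below every expert outside $B$, and that $f(x)=\ell_a(x)$. Then $a\in B$ if and only if $G(B)=1$.*

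*Proof.* The function $f(x)-t$ is continuous and never zero on the convex set $\Omega_B$, so its sign is constant. Put $G(B)=1$ if it is negative and $G(B)=0$ otherwise. For $x$ as in the statement, choose $t$ with $(x,t)\in\Omega_B$. Then $a\in B$ exactly when $f(x)<t$. $\square$

## B Proof of Theorem 3.3

Fix a generic point $x_0$, and number the experts so that $\ell_1(x_0)<\dots<\ell_M(x_0)$.

For an input $x$, let $\pi$ be a permutation that sorts the experts in nondecreasing order. Put
$$y_p=\ell_{\pi(p)}(x),\qquad g_j=y_{j+1}-y_j\quad(j\in[M-1]).$$
Let $v_1\ge\dots\ge v_{M-1}$ be the sorted gaps, and set $v_M=0$. Since $f(x)$ is one of the $y_p$,
$$f(x)=y_1+\sum_{j=1}^{M-1}g_j\,\mathbf 1[f(x)>y_j].\tag{3}$$

### B.1 Few scales are active

**Lemma B.1.** *There is $K\ge1$, depending only on the experts, such that the following holds for every $x$. Call $i\in[M-1]$ active if $v_i>Kv_{i+1}$, and put $J_i=\{j:g_j\ge v_i\}$.*

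1. *At most $d+1$ indices are active.*
2. *For active $i$, define $c\in\mathbb Z^M$ by $c_{\pi(p)}=|J_i\cap[p-1]|$. Then the rank vector of $(Mc_a+a)_{a\in[M]}$ belongs to $\Pi$.*

*Proof.* Extend each expert to a linear form $\tilde\ell_a$ on $\mathbb R^{d+1}$ with $\tilde\ell_a(x,1)=\ell_a(x)$. Condition on the permutation $\pi$, and define
$$\tilde g_j=\tilde\ell_{\pi(j+1)}-\tilde\ell_{\pi(j)},\qquad C_\pi=\{z:\ z_{d+1}\ge0,\ \tilde g_j(z)\ge0\text{ for all }j\}.$$
This polyhedral cone has a finite generating set. Scale the generators so that every positive value of a $\tilde g_j$ on a generator is at least $1$. There are finitely many permutations, so a single $K_0\ge1$ bounds all these values. Put $K=(d+1)K_0$.

By Carathéodory's theorem for cones,
$$(x,1)=\sum_{m=1}^{d+1}\mu_m\zeta_m$$
with generators $\zeta_m$ of $C_\pi$ and $\mu_m\ge0$. For active $i$, set
$$I_i=\{m:\ \tilde g_j(\zeta_m)=0\text{ for all }j\notin J_i\},\qquad z^{(i)}=\sum_{m\in I_i}\mu_m\zeta_m.$$
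If $m\notin I_i$, some $j\notin J_i$ gives $\mu_m\le\mu_m\tilde g_j(\zeta_m)\le g_j\le v_{i+1}$. Hence
$$\tilde g_j(z^{(i)})=0\quad(j\notin J_i),\qquad \tilde g_j(z^{(i)})\ge v_i-Kv_{i+1}>0\quad(j\in J_i).\tag{4}$$

By (4), $I_i$ is nonempty and determines $J_i$. For active $i<i'$ we have $J_i\subsetneq J_{i'}$, and therefore $I_i\subsetneq I_{i'}$. A strict chain of nonempty subsets of $[d+1]$ has at most $d+1$ members. This proves the first claim.

By (4), the values $\tilde\ell_a(z^{(i)})$ have the same order and the same ties as the $c_a$. For small $\varepsilon>0$, the point $z^{(i)}+\varepsilon(x_0,1)$ therefore orders the experts lexicographically by $(c_a,a)$. Its last coordinate is positive. Dividing by that coordinate gives a generic point with the required pattern. $\square$

### B.2 The network

**Step 1: replace the gaps by at most $k$ positive values.** Compute $y$, $g$ and $v$ by sorting. Then compute
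$$\gamma_i=\sigma(v_i-Kv_{i+1}),\qquad \Gamma_i=\max_{i'\ge i}\gamma_{i'}\qquad(i\in[M-1]),$$
and put $\Gamma_M=0$. By Lemma B.1, at most $k$ of the $\gamma_i$ are nonzero. Also
$$0\le\Gamma_i-\Gamma_{i+1}\le\gamma_i\le v_i-v_{i+1}.$$
Thus $\psi(v_i)=\Gamma_i$ is well defined, nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. Lemma A.1 computes $w_j=\psi(g_j)$ for all $j$.

Iterating $v_i\le\gamma_i+Kv_{i+1}$ gives $v_i\le\Lambda\Gamma_i$, where $\Lambda=MK^M$. Hence
$$g_j/\Lambda\le w_j\le g_j.\tag{5}$$

**Step 2: split into $k$ scaled integer vectors.** Let $\theta_1\ge\dots\ge\theta_k$ be the $k$ largest $\gamma_i$, and set $\theta_{k+1}=0$. Every $w_j$ is one of these $k+1$ numbers. For $h\in[k]$, define
$$\delta_h=\theta_h-\theta_{h+1},\qquad b^h_j=\mathbf 1[w_j\ge\theta_h].$$
The network computes the products
$$\delta_hb^h_j=\min\{w_j,\theta_h\}-\min\{w_j,\theta_{h+1}\},\qquad\text{which satisfy}\qquad\sum_h\delta_hb^h_j=w_j.\tag{6}$$

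Define $c^h_{\pi(p)}=\sum_{j<p}b^h_j$. Prefix sums give the values $\delta_hc^h_{\pi(p)}$ in order of $p$. By (5) and (6), their increments lie between $0$ and $y_{p+1}-y_p$. Lemma A.1, applied to $(\ell_a(x))_a$, therefore computes the vector $\delta_hc^h$.

Suppose $\delta_h>0$, and let $i$ be the last index with $\gamma_i\ge\theta_h$. Then $i$ is active, and $\Gamma_{i'}\ge\theta_h$ exactly when $i'\le i$. So $b^h$ is the indicator of $J_i$, and $c^h$ is the vector in Lemma B.1(2).

**Step 3: run the router.** Let $\mathcal B(b,c)$ be the following network. It computes the rank vector $\rho$ of $(Mc_a+a)_a$, sets $r=\mathcal R(\rho)$, and returns
$$e_j=\min\{b_j,\sigma(r-j)\}\qquad(j\in[M-1]).$$
We claim that if $\delta_h>0$, then on input $(b^h,c^h)$ it returns $e_j=b^h_j\,\mathbf 1[f(x)>y_j]$.

This is clear when $b^h_j=0$. Suppose $b^h_j=1$, and put $B=\{\pi(1),\dots,\pi(j)\}$. Since $g_j>0$, the experts in $B$ are strictly below the others at $x$. By Lemma B.1, $\rho=\rho(x')$ for some generic $x'$, and by construction $B$ consists of the $j$ lowest experts at $x'$. Lemma A.2, applied at both points, gives
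$$f(x)\le y_j\iff G(B)=1\iff r\le j.$$
This proves the claim.

Feed $(\delta_hb^h,\delta_hc^h,\delta_h)$ to a copy of $\widehat{\mathcal B}$. By (2), its outputs are $\delta_hb^h_j\mathbf 1[f(x)>y_j]$. This also holds when $\delta_h=0$, since then all inputs and outputs vanish. Summing over $h$ and using (6) gives
$$E_j=w_j\,\mathbf 1[f(x)>y_j].$$

**Step 4: restore the gaps.** Return
$$y_1+\sum_j\min\{g_j,\Lambda E_j\}.$$
By (5), the $j$th summand is $g_j\mathbf 1[f(x)>y_j]$. By (3), the output is $f(x)$.

**Cost.** Evaluating the experts takes $O(M)$ neurons and $O(dM)$ weights. The $k$ router copies run in parallel. Everything else has size $O(kM\log M)$ and adds depth $O(\log M)$. The numbers $K$ and $\Lambda$ appear only as values of weights. $\square$

## C Proofs of Lemma 3.5 and Theorem 3.4

### C.1 Storing a table

**Lemma C.1.** *Let $\mathcal K\subseteq\{0,\dots,2^\beta-1\}$ have at most $N$ elements, and let $s\ge1$ be an integer. Membership in $\mathcal K$ of an integer $0\le\kappa<2^\beta$ can be computed with $O(\sqrt{N/s}+s\beta)$ neurons, $O(N/s+s\beta)$ weights and depth $O(s\beta)$.*

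*Proof.* Assume $\mathcal K\neq\emptyset$, and put $n=\lceil\sqrt{N/s}\rceil$. Partition the integer range into consecutive, possibly empty, intervals $[p_{uv},p'_{uv})$, each containing at most $s$ keys. Index them lexicographically by $(u,v)\in[n]^2$.

For each interval, list $s$ elements of $\mathcal K$, with repetitions allowed, that include all its keys. Concatenate their $\beta$-bit expansions into an integer $\omega_{uv}$.

Compute the indicators $e_u=\mathbf 1[p_{u1}\le\kappa<p'_{un}]$, and then
$$(p_v,p'_v,\omega_v)=\sum_ue_u\,(p_{uv},p'_{uv},\omega_{uv}),\qquad \omega=\sum_v\mathbf 1[p_v\le\kappa<p'_v]\,\omega_v.$$
This takes $O(n)$ neurons, $O(n^2)$ weights and constant depth. The result $\omega$ is the word of the interval that contains $\kappa$.

Read its $s\beta$ bits in order. After each $\beta$ bits, compare the completed key with $\kappa$ and update a flag. This phase has size $O(s\beta)$ and keeps $O(1)$ values at any time. $\square$

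### C.2 Proof of Lemma 3.5

Choose $\eta_1,\dots,\eta_M$ independently and uniformly from $[N^2]$, and put $\kappa(B)=\sum_{a\in B}\eta_a$. Two distinct sets receive the same key with probability at most $N^{-2}$. By a union bound, some choice is injective on cuts.

The keys have $\beta=O(\log N)$ bits. Lemma C.1, applied to $\{\kappa(B):G(B)=1\}$, computes $G(B)$ from $\kappa(B)$ for every cut $B$.

For $\rho\in\Pi$ and an integer $p\ge1$, the set $B_p=\{a:\rho_a\le p\}$ is a cut. Lemma A.2 gives $G(B_p)=\mathbf 1[p\ge r_f(\rho)]$. The key of $B_p$ is computed from $(\rho,p)$ in size $O(M)$ and constant depth.

Start from $p=0$. For $j=\lceil\log_2M\rceil-1,\dots,0$, update
$$p\leftarrow p+2^j\big(1-G(B_{p+2^j})\big).$$
The search ends with $p+1=r_f(\rho)$. Adding the costs of its $\lceil\log_2M\rceil$ rounds proves the lemma. $\square$

### C.3 Proof of (1)

For fixed $d$, Theorem 3.3 and Lemma 3.5 give (1) with skip connections. It remains to remove them. A block with $n$ inputs, $U$ neurons and depth $D$ becomes layered if all its values are copied forward, at additional size $O((n+U)D)$.

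Begin each search round with a block of depth $O(\log M)$. This block reads $x$ and the $k$ scaled search positions, recomputes the scaled patterns from $x$, and outputs the scaled keys and words. Follow it with $O(s\log M)$ blocks of size $O(d)$ and constant depth that read the words. A final block of depth $O(\log M)$ recomputes Steps 1 and 2 of Appendix B.2, and completes Steps 3 and 4 from the scaled ranks.

Only $O(d)$ numbers pass between blocks. Recomputation and copying each increase the size by a factor $O(\log M)$. The depth remains $O(s\log^2M)$. $\square$

### C.4 The case $d=1$

We may assume that $f$ has breakpoints $\xi_1<\dots<\xi_n$, where $1\le n\le M^2$. Choose $\xi_0<\xi_1$ and $\xi_{n+1}>\xi_n$. Clipping the input and adding two neurons for the tails reduces the problem to $x\in[\xi_0,\xi_{n+1}]$.

On $[\xi_{i-1},\xi_{i+1}]$, the function $f$ is the maximum or the minimum of the two experts that meet at $\xi_i$. Let $D_i$ be their difference, signed to be increasing.

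Arrange the experts in a square array of side $\lceil\sqrt M\rceil$. Given a row and a column, the corresponding expert is evaluated with $O(\sqrt M)$ neurons. To do so, gate $(x,1)$ by each row indicator, form one linear combination for each column, and gate by the column indicators.

The positions of the two experts at $\xi_i$, and the choice of maximum or minimum, take $O(\log M)$ bits. Apply Lemma C.1 to each bit, with key $i$. From $(i,x)$ we then obtain both $D_i(x)$ and the local formula at $\xi_i$, using $\widetilde O(\sqrt M+M/\sqrt s+s)$ neurons and depth $O(s\log M)$.

For $\nu\in\{1,2,3\}$, put
$$T_{i,\nu}(x)=\min\{1,\sigma(D_i(x)/\eta-2\nu)\}.$$
For small $\eta>0$, this equals $0$ when $x\le\xi_i$ and $1$ when $x\ge\xi_{i+1}$. The intervals on which these tests are fractional are pairwise disjoint over all $(i,\nu)$. So for each $x$, at least two values of $\nu$ make every $T_{i,\nu}(x)$ a bit.

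For such a $\nu$, the bits are nonincreasing in $i$. Binary search finds the first $i$ with $T_{i,\nu}(x)=0$, or $i=n$ if there is none. Then $x\in[\xi_{i-1},\xi_{i+1}]$, and the local formula returns $f(x)$.

Run all three searches and return the median. Two of the three values equal $f(x)$, so the median does too. The network consists of constant-depth blocks that pass on $O(\log M)$ values, so it can be made layered as in C.3. $\square$

## D Proof of Theorem 3.6

A class *shatters* pairs $(x_1,t_1),\dots,(x_n,t_n)$ if its members realize every vector in $\{-1,1\}^n$ as $(\operatorname{sign}(f(x_i)-t_i))_i$.

**Lemma D.1.** *If networks on $\mathbb R^d$ with at most $W$ weights and depth at most $L$ shatter $n\ge2$ pairs, where $W,L\ge1$, then $n=O(WL\log(nW+d))$.*

*Proof.* We follow Bartlett et al. (1998). We use the following form of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995). Any $m\ge W$ polynomials of degree at most $\Delta$ in $W$ variables have at most $(8e\Delta m/W)^W$ sign vectors in $\{-1,0,1\}^m$. Hence $(8e\Delta m)^W$ is a bound for every $m\ge1$.

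We may assume that there are at most $W$ neurons and that $L\le W$. There are then at most $(W+d+2)^{2W}$ choices for the positions of the nonzero weights. Fix one, and group the neurons by depth.

Condition on the activation patterns of the first $l$ levels at all $n$ points. The preactivations at the next level are then polynomials of degree at most $L+1$ in the weights, and there are at most $nW$ of them. After the last level, the same holds for the outputs minus the thresholds. Each of these $L+1$ steps multiplies the number of patterns by at most $(8e(L+1)nW)^W$. A union bound gives
$$2^n\le(W+d+2)^{2W}\big(8e(L+1)nW\big)^{W(L+1)}.$$
Taking logarithms proves the lemma. $\square$

We now construct a large shattered set, using the theorem of Balogh et al. (2004) in the form given by Zanotti (2025b, Corollary 3.5). There are $c,c'>0$ such that, for every $m\ge2$, some CPWL function $\phi:\mathbb R\to\mathbb R$ with at most $m$ components has
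$$n\ge c'm^{2-c/\sqrt{\log m}}$$
maximal intervals of linearity. Take $m=\lfloor M/(2d)\rfloor$. Choose $x_i$ in the interior of the $i$th interval, and put $t_i=\phi(x_i)$.

For $\epsilon\in\{-1,1\}^n$, shift the line used on the $i$th interval vertically by $\epsilon_i\eta$. Consecutive lines have different slopes, so for small $\eta>0$ they still meet between $x_i$ and $x_{i+1}$. This gives a continuous function $\phi_\epsilon$ with $\phi_\epsilon(x_i)=t_i+\epsilon_i\eta$. All these functions draw on the same $2m$ lines.

Assign an arbitrary sign vector $\epsilon(u)$ to each $u\in[m]^{d-1}$. Take $T>2(\max_i|t_i|+\eta)$, and define on $\mathbb R\times\mathbb R^{d-1}$
$$f(x,z)=\max_u\ \min\Big\{\phi_{\epsilon(u)}(x),\ \min_{j<d}T\big(\tfrac12-|z_j-u_j|\big)\Big\}.$$
For $d=1$ this is just $\phi_\epsilon$. The function is continuous and has at most $2m+2m(d-1)\le M$ components.

At $(x_i,u)$, the term indexed by $u$ equals $t_i+\epsilon_i(u)\eta$, and every other term is at most $-T/2$. So $\mathcal F_{d,M}$ shatters
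$$nm^{d-1}\ge M^{d+1-O(1/\sqrt{\log M})}$$
pairs.

If $W\ge M^{d+1}$ there is nothing to prove. Otherwise, since $n\le m^2$, the logarithm in Lemma D.1 is $O(\log M)$, and the theorem follows. $\square$

## E Proofs of the Remaining Scaling Laws

### E.1 Proof of Proposition 4.2

For the upper bounds, use Theorem 3.3 and Lemma 3.5 with $k<M$ and $N\le2^M$. Take $s=\lceil2^{M/3}\rceil$ for neurons and $s=\lceil2^{M/2}\rceil$ for weights. The resulting neuron bound does not depend on $d$.

For the lower bounds, let $\ell_a(x)=x_a$ on $\mathbb R^M$. For a family $\mathcal S$ of $\lfloor M/2\rfloor$-element subsets of $[M]$, put
$$f_{\mathcal S}(x)=\max_{S\in\mathcal S}\min_{a\in S}x_a,\qquad f_\emptyset(x)=\min_ax_a.$$
At the indicator vector of a $\lfloor M/2\rfloor$-element set $S$, the value is $\mathbf 1[S\in\mathcal S]$. With thresholds $1/2$, the class therefore shatters at least $2^M/(M+1)$ pairs. Apply Lemma D.1 together with $L\le U\le W\le(U+1)(U+M+1)$. $\square$

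### E.2 Proof of Proposition 4.3

By Theorem 3.3, it suffices for the upper bound to build a router of size $O(q\log^3q)$.

**Pairwise tests.** For $i\ne j$, Helly's theorem gives at most $d+1$ defining inequalities of $O_i$ and $O_j$ that have no common solution. Let $\mathcal E_{ij}$ contain those taken from $O_j$, and $\mathcal E_{ji}$ those taken from $O_i$. Put $\mathcal E_{ii}=\emptyset$.

Say that $i$ *eliminates* $j$ under a pattern $\rho\in\Pi$ if $\rho$ violates an inequality in $\mathcal E_{ij}$. In each pair, at least one index eliminates the other. The part that contains the points with pattern $\rho$ is never eliminated.

**Union bound over routing patterns.** Start with all $q$ indices live. In each round, take the first live index in a prescribed ordering of $[q]$, and remove every index that it eliminates.

Fix $\rho$, and choose the orderings independently and uniformly at random. If $n$ indices are live, the pivot is uniform among them and removes at least $(n-1)/2$ on average. After $T$ rounds, a wrong index therefore survives with probability at most $q2^{-T}$.

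The patterns correspond to the cells of at most $\binom M2$ hyperplanes, so $|\Pi|\le M^{2d}$. By a union bound, some fixed sequence of $T=O(\log q)$ orderings succeeds for every $\rho\in\Pi$.

**Cost of a round.** A linear scan computes the indicator vector of the pivot. For each $i$, pack the lists $\mathcal E_{i1},\dots,\mathcal E_{iq}$, padded to equal length, into one integer of $O(q\log q)$ bits. Selecting the pivot's integer costs $O(q)$ weights, and reading it costs $O(q\log q)$.

We now have $O(q)$ requests for entries of $\rho$. Sort them together with the records $(a,\rho_a)$, so that each record precedes its requests. Copy the values to the requests in one scan, and sort the requests back to their original positions. With records of $O(\log q)$ bits, this is a Boolean circuit of size $O(q\log^2q)$. Comparisons then update the live indices.

After the last round, gate each $\rho_{a(i)}$ by the bit recording that $i$ is live, and sum. The result is $r_f(\rho)$, and the total size is $O(q\log^3q)$.

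**Lower bound.** Take $q$ distinct tangent planes to $\|x\|_2^2$. Perturb them so that their $(d+1)q$ coefficients are algebraically independent over $\mathbb Q$ and each plane is still the largest on an open set. Their maximum has a comparison partition with $q=M$ parts.

In any network for this function, each part contains an open set on which the activation pattern is constant. There, the coefficients of the output are integer polynomials in the $W$ nonzero weights. Comparing transcendence degrees gives $W\ge(d+1)q$. $\square$
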